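\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\reg}{\Theta_{\mathrm{reg}}}

\title{Conditional Moment Restrictions with ReLU Networks:\\ Asymptotic Normality at Every Parameter, Efficiency and Minimax Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

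\begin{abstract}
Classical root-$N$ normality results for conditional moment restrictions (CMRs) require an identified parameter and a nonsingular Jacobian. So does the double machine learning guarantee of Shao et al.\ (2025). Standard ReLU networks have neither property, and one spare unit can make their ill-posedness infinite. We construct a two-stage estimator of the function of interest that is root-$N$ consistent in the supremum norm and asymptotically Gaussian at \emph{every} parameter value. It applies to ReLU networks of any depth, and to every Lipschitz model definable in an o-minimal structure, when the regressors have a positive density on a known definable set. Bounded completeness of the instrument suffices, and the first stage may converge arbitrarily slowly. At almost every parameter, the optimally weighted estimator attains the efficiency bound, with a pseudo-inverse in place of the inverse information. Two lower bounds complete the picture. For infinitely differentiable models that are not definable, no pointwise rate can be guaranteed. For shallow univariate ReLU networks with $m\ge1$ spare units and a Gaussian-noise instrument, the local minimax rate is exactly $N^{-3/(8m+4)}$, so no estimator can make our guarantee uniform.
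\end{abstract}

\section{Introduction}

A conditional moment restriction (CMR) links an outcome $Y$, a regressor $X$ and a conditioning variable $C$ through
\begin{equation}
\E[Y-f_0(X)\mid C]=0. \tag{P}\label{P}
\end{equation}
Instrumental variable (IV) regression and proximal causal learning both lead to such equations. The task is to recover $f_0$ from $N$ independent observations, knowing that it belongs to a class $\F=\{f_\theta:\theta\in\Theta\}$.

\citet{shao} proposed the two-stage estimator DML-CMR for this problem. Their main theorem asserts that $\sqrt N(\widehat\theta-\theta_0)$ is asymptotically normal. It assumes that $\theta_0$ is an identified interior point, that a Jacobian is nonsingular, and that the nuisance functions are learnt at the rate $o(N^{-1/4})$. A corollary transfers the rate $N^{-1/2}$ to $f_{\widehat\theta}$.

These hypotheses exclude the ReLU networks with which the method is implemented. Rescaling the incoming and outgoing weights of a hidden unit leaves the network unchanged, so the Jacobian is singular wherever it exists. Removing such symmetries does not solve the problem. A network with a spare unit can add a narrow spike to $f_0$, and conditioning on $C$ can almost erase that spike. A small violation of \eqref{P} then does not imply a comparably small error in $f$.

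We recover the Gaussian limit for these models. The idea is to split the set of \emph{functions} realised by the network into finitely many regular pieces, and to penalise the dimension of the piece. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:strat} we prove that every definable Lipschitz model has such a splitting, which depends on the data distribution only through the null sets of $X$.
\item In Section~\ref{sec:theory} we prove that $\sqrt N(\widehat f-f_0)$ has a centred Gaussian limit for every $f_0\in\F$ (Theorem~\ref{thm:main}). We assume no Jacobian condition, identified or interior parameter, analyticity, finite ill-posedness or nuisance rate. One estimator does this for all continuous piecewise affine $f_0$ simultaneously (Corollary~\ref{cor:all}).
\item At almost every parameter, an explicit rank penalty suffices, and optimal weights give an efficient estimator (Theorem~\ref{thm:eff}).
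\item In Section~\ref{sec:ill} we show that smoothness cannot replace definability, and we determine exact local and global minimax rates for a shallow ReLU model. Our estimator attains the global rate up to a logarithmic factor.
\end{itemize}

\section{Related Works}

\subsection{Conditional Moment Restrictions}
Our unpenalised criterion is the nonlinear two-stage least squares criterion of \citet{amemiya}. \citet{chamberlain} derived the efficiency bound, and \citet{newey} and \citet{din} attained it with nonparametric instruments. These results assume a full-rank Jacobian. \citet{dovonon} allow a rank deficiency of one under second-order identification, and obtain nonstandard limits.

For general classes, including networks, \citet{dikkala} bound the projected error and convert it to an $L^2$ error through a measure of ill-posedness. \citet{li} and \citet{ghassami} use source conditions instead, and their $L^2$ rates are slower than $N^{-1/2}$. These bounds do not give a limit law for $\widehat f$.

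\subsection{Singular Models}
The singular learning theory of \citet{watanabe} treats analytic likelihoods. For inverse problems, \citet{carstea} derives H\"older stability from uniqueness in analytic families, and \citet{alberti} prove Lipschitz stability on compact subsets of manifolds on which the differential is injective. ReLU classes are in general neither analytic families nor manifolds. O-minimal geometry has been used to study the training of nonsmooth networks \citep{davis}. The rank that we penalise is essentially the functional dimension of \citet{grigsby}.

The closest precedent for our conclusions is \citet{heinrich}. They show that finite mixtures can be estimated at the pointwise rate $N^{-1/2}$, although the local minimax rate deteriorates with the number of spare components. Our minimax analysis uses moment comparison, as in their work and that of \citet{wu}. Dimension penalties go back to \citet{schwarz}. It is well known that consistent selection gives pointwise, non-uniform oracle limits \citep{leeb}. The new ingredient here is a geometric theorem that makes such selection possible for arbitrary networks in an inverse problem.

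\subsection{Double Machine Learning (DML)}
We use cross-fitting as in \citet{dml}. The observation that learnt instruments need no convergence rate is not ours: see \citet{newey} and, for machine learning in linear IV models, \citet{ccl}.

\section{Preliminaries}

\subsection*{Notations}
The variables $X$ and $C$ are Euclidean and $Y$ is real. We write
\[
Th=\E[h(X)\mid C],\qquad s_0=\E[Y\mid C],\qquad U=Y-f_0(X),\qquad \sigma^2(C)=\E[U^2\mid C].
\]
The operator $T$ is defined through a fixed regular conditional distribution and acts on vectors coordinatewise. The Euclidean norm is $|\cdot|$, the population $L^2$ norm is $\|\cdot\|_2$, and the essential supremum is $\|\cdot\|_\infty$. The symbol $\lesssim$ hides constants that do not depend on $N$. Estimators are taken to be measurable selections.

\subsection{The DML-CMR Guarantee}\label{sec:source}
DML-CMR minimises the cross-fitted average of $\psi=(\widehat s(C)-\widehat g(f_\theta,C))^2$, where $\widehat s$ estimates $s_0$ and $\widehat g(f,\cdot)$ estimates $Tf$. Two points affect any comparison with its stated guarantee.

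First, the population score is nonnegative and vanishes at $\theta_0$, so its derivative $J_0$ there is zero. We read the hypothesis on $J_0$ as invertibility of
\begin{equation}\label{eq:jac}
\E\big[(T\nabla f_{\theta_0})(T\nabla f_{\theta_0})^\top\big],
\end{equation}
which is half the Hessian. Second, nuisance errors of order $o(N^{-1/4})$ are not enough for that estimator. Let $X=C$ be uniform on $\{-1,1\}$, let $f_\theta(x)=\theta x$, let $\widehat g$ be exact, and let $\widehat s(c)=s_0(c)+N^{-1/3}c$. Then $\widehat\theta-\theta_0=N^{-1/3}$. We therefore change how the nuisances enter the loss, and we use no result of that paper.

\subsection{Definable Sets}
Fix an o-minimal structure on the real field. The main example is the class of semialgebraic sets, which are described by finitely many polynomial equalities and inequalities. Another example also contains all analytic functions restricted to compact boxes. A map is definable if its graph is. We use the following facts \citep{vdd,vdm}, with $\dim\emptyset=-\infty$.
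\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable sets are definable.
\item[(O2)] A definable set is a finite disjoint union of cells. A cell of dimension $q$ is the image of a definable open subset of $\R^q$ under a definable $C^1$ injection whose inverse is a coordinate projection. A definable map on an open subset of $\R^q$ is $C^1$ outside a closed definable set of dimension less than $q$.
\item[(O3)] Definable maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$. The dimension of the members of a definable family depends definably on the index. For definable $A\subseteq\R^q$, having dimension less than $q$, having empty interior and being Lebesgue null are equivalent.
\item[(O4)] One can definably select a point from each member of a definable family of nonempty sets, with equal sets receiving the same point.
\end{itemize}

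\section{Solving CMRs by Stratification}

\begin{assumption}[Definable model]\label{as:model}
The set $\Theta\subset\R^d$ is compact, and $(\theta,x)\mapsto f_\theta(x)$ is definable on $\Theta\times\X$. For constants $B\ge1$ and $L$,
\[
|Y|\le B,\qquad |f_\theta(x)|\le B,\qquad |f_\theta(x)-f_{\theta'}(x)|\le L|\theta-\theta'|.
\]
The set $\X$ is a known finite disjoint union of cells, and $P_X$ has the same null sets as the sum $\mu$ of their volume measures.
\end{assumption}

On bounded inputs, this covers networks of any depth built from affine layers, convolutions, ReLU, max-pooling and analytic activations. The set $\X$ may be, for example, the product of an open box and a finite set. The density of $X$ need not be smooth, bounded or bounded away from zero.

We identify functions that agree $\mu$-a.e., so $\F$ is a compact subset of $L^\infty(\mu)$. Evaluation at the sample points is almost surely unambiguous. Indeed, outside one null set, $|f_\theta(x)-f_{\theta'}(x)|\le\|f_\theta-f_{\theta'}\|_\infty$ holds for a countable dense set of pairs, and hence for all pairs by continuity.

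\subsection{Stratification of the Function Class}\label{sec:strat}

\begin{definition}[Chart]\label{def:chart}
An $r$-chart of $\mathcal G\subseteq\F$ at $f$ is an injective map $t\mapsto\phi_t\in\mathcal G$, defined on a closed ball about $0\in\R^r$, with $\phi_0=f$ and the following properties.
\begin{itemize}
\item[(i)] The map $t\mapsto\phi_t(x)$ is Lipschitz, uniformly in $x$.
\item[(ii)] For a.e.\ $x$ it has a gradient $\dot\phi(x)$ at $t=0$, and the $r$ coordinates of $\dot\phi$ are linearly independent in $L^\infty(\mu)$.
\item[(iii)] The image of $\phi$ is a neighbourhood of $f$ in $\mathcal G$.
\end{itemize}
For $r=0$ this means that $f$ is isolated in $\mathcal G$.
\end{definition}

Let $W$ be the set of interior points $\theta$ of $\Theta$ such that, for a.e.\ $x$, the map $\theta'\mapsto f_{\theta'}(x)$ is $C^1$ near $\theta$. The neighbourhood may depend on $x$. For $\theta\in W$, let $\rk(\theta)$ be the dimension of the span of the coordinates of $\nabla f_\theta$. If $\mu$ is finite, this is the rank of $\int\nabla f_\theta\nabla f_\theta^\top d\mu$.

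\begin{theorem}[Stratification]\label{thm:strat}
Under Assumption~\ref{as:model}, there are compact sets
\[
\emptyset=\F^{-1}\subseteq\F^0\subseteq\dots\subseteq\F^d=\F,
\]
depending only on the model and on $\mu$, for which $\lev(f)=\min\{r:f\in\F^r\}$ has the following properties.
\begin{itemize}
\item[(a)] If $\lev(f)=r$, then $\F^r$ has an $r$-chart at $f$.
\item[(b)] $\lev(f_\theta)\le\rk(\theta)$ for all $\theta\in W$.
\item[(c)] There is a definable open set $\reg\subseteq W$ with $\dim(\Theta\setminus\reg)<d$ such that the following holds at each $\theta\in\reg$. The rank is constant near $\theta$ and equals $r=\lev(f_\theta)$. The coordinates of $\nabla f_\theta$ and of the chart gradient $\dot\phi$ have the same span. The image of every neighbourhood of $\theta$ contains a neighbourhood of $f_\theta$ in $\F^r$.
\end{itemize}
\end{theorem}

Part (a) has no exceptional points. It also accounts for all parameters that produce functions in $\F^r$ near $f$, however far apart they are in $\Theta$. All proofs are in Appendix~\ref{app}.

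\subsection{A Stratified Estimator for Solving CMRs}

Split the sample into a fixed number $K$ of folds $I_k$ of size $n=N/K$. From the data outside $I_k$, learn a linear space $\widehat V_k\subset L^2(P_C)$ of instruments and a positive weight function $\widehat w_k$. For vectors indexed by $I_k$, put
\[
\langle a,b\rangle_{(k)}=\frac1n\sum_{i\in I_k}\widehat w_k(C_i)a_ib_i .
\]
Let $\Pi_k$ be the orthogonal projection, in this inner product, onto the evaluations of $\widehat V_k$. Our criterion is
\begin{equation}\label{eq:Q}
Q(f)=\frac1K\sum_{k=1}^K\big\|\Pi_kY-\Pi_kf(X)\big\|_{(k)}^2 .
\end{equation}
This is the DML-CMR loss with both nuisances refitted on the fold by the same projection. Their approximation errors therefore cancel at $f_0$.

\begin{algorithm}[ht]
\caption{Stratified two-stage estimator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data, folds $I_1,\dots,I_K$, penalty $\lambda_N$
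\FOR{$k=1$ \textbf{to} $K$}
\STATE Learn $\widehat V_k$ and $\widehat w_k$ outside $I_k$, and form $\Pi_k$ on $I_k$
\ENDFOR
\STATE \textbf{Output:} a minimiser $\widehat f$ of $Q(f)+\lambda_N\lev(f)$ over $\F$
\end{algorithmic}
\end{algorithm}

A minimiser exists because $\F$ is compact and $\lev$ is lower semicontinuous. When $\Theta$ has nonempty interior, we also consider a variant that does not need the stratification. The \emph{rank-penalised estimator} is $\widetilde f=f_{\widetilde\theta}$, where $\widetilde\theta$ minimises $Q(f_\theta)+\lambda_N\rk(\theta)$ over $W$ to within $N^{-2}$.

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{assumption}[Relevance]\label{as:rel}
The function $f_0\in\F$ satisfies \eqref{P}. Moreover, $Th\ne0$ for every bounded nonzero $h$ in the $L^2$ closure of $\{\tau(f-f_0):\tau\ge0,\ f\in\F\}$.
\end{assumption}

This holds for every model if the instrument is \emph{boundedly complete}, that is, if $T$ is injective on bounded functions. It also holds whenever the ill-posedness
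\[
\nu=\sup_{f\in\F\setminus\{f_0\}}\frac{\|f-f_0\|_2}{\|T(f-f_0)\|_2}
\]
is finite. In particular, it holds if $\theta_0$ is the unique solution and \eqref{eq:jac} is invertible, since then $\|T(f_\theta-f_0)\|_2\gtrsim|\theta-\theta_0|$.

\begin{assumption}[First stage and tuning]\label{as:first}
Each $\widehat V_k$ is spanned by at most $J_N\geq1$ functions, and $\inf_{v\in\widehat V_k}\|Tf-v\|_2\to0$ in probability for each $f\in\F$. The weights take values in $[1/B,B]$, and $\|\widehat w_k-w\|_2\to0$ in probability for some fixed $w$. Finally,
\[
J_N^2\log N/N\to0,\qquad \lambda_N\to0,\qquad N\lambda_N/J_N\to\infty .
\]
\end{assumption}

The choice $\lambda_N=N^{-1/2}$ is always allowed. For instruments one may take $\widehat g_k(f_{\vartheta_j},\cdot)$, $j\le J_N$, where $(\vartheta_j)$ is dense in $\Theta$, $J_N\to\infty$, and $\widehat g_k$ is any learner that is consistent for each $Tf_{\vartheta_j}$. One may also take the first $J_N$ indicators in an enumeration of the dyadic cubes, whose span is dense in every $L^2(P_C)$. With $\widehat w_k=1$, Assumption~\ref{as:first} can thus be met for every distribution.

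\begin{theorem}[Asymptotic normality at every parameter]\label{thm:main}
Let Assumptions~\ref{as:model}, \ref{as:rel} and \ref{as:first} hold. Let $r=\lev(f_0)$, let $\phi$ be an $r$-chart of $\F^r$ at $f_0$, and set
\[
D=T\dot\phi,\qquad H=\E[wDD^\top],\qquad \Omega=\E[w^2U^2DD^\top].
\]
Then $H$ is invertible, $P(\lev(\widehat f)=r)\to1$, and
\begin{equation}\label{eq:main}
\sqrt N(\widehat f-f_0)=\dot\phi^\top H^{-1}\frac1{\sqrt N}\sum_{i=1}^Nw(C_i)D(C_i)U_i+o_P(1)\quad\text{in }L^2(P_X).
\end{equation}
Hence $\sqrt N(\widehat f-f_0)$ converges in distribution to $\dot\phi^\top G$, where $G\sim\mathcal N(0,H^{-1}\Omega H^{-1})$. There is also a constant $c$ such that, for every $\zeta\in(0,1)$,
\begin{equation}\label{eq:sup}
\limsup_{N\to\infty}P\Big(\|\widehat f-f_0\|_\infty>c\sqrt{\log(2/\zeta)/N}\Big)\le\zeta .
\end{equation}
If $r=0$, then $P(\widehat f=f_0)\to1$.
\end{theorem}

The theorem concerns the function because the parameter is not identified. The constant $c$ depends on the distribution and on $f_0$.

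\begin{theorem}[Efficiency and the rank penalty]\label{thm:eff}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{itemize}
\item[(a)] Suppose that $w=\sigma^{-2}$. Then $N\|T(\widehat f-f_0)/\sigma\|_2^2$ converges in distribution to $\chi^2_r$. There is a family $(P_t)$, differentiable in quadratic mean at $P_0=P$, such that $\phi_t$ solves \eqref{P} under $P_t$. For every continuous linear functional $\ell$ on $L^2(P_X)$, the estimator $\ell(\widehat f)$ is best regular for $\ell(\phi_t)$ in this family.
\item[(b)] Suppose that $f_0=f_{\theta_0}$ with $\theta_0\in\reg$, which includes Lebesgue-almost every parameter. Then $\widetilde f$ also satisfies \eqref{eq:main} and \eqref{eq:sup}. Moreover,
\[
\dot\phi^\top H^{-1}D=\nabla f_{\theta_0}^\top\,\mathcal I^{+}\,T\nabla f_{\theta_0},\qquad \mathcal I=\E\big[w\,(T\nabla f_{\theta_0})(T\nabla f_{\theta_0})^\top\big],
\]
where $\mathcal I^+$ is the Moore--Penrose inverse. If $w=\sigma^{-2}$, both estimators of $\ell(f_0)$ have the efficient variance $\ell(\nabla f_{\theta_0})^\top\mathcal I^+\ell(\nabla f_{\theta_0})$.
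\end{itemize}
\end{theorem}

The projected error is thus governed by the dimension $r$, which can be much smaller than the number of weights. Optimal weights are available whenever $\sigma^2\in[1/B,B]$. Fit the unweighted estimator outside $I_k$, regress its squared residuals on $C$ by nearest neighbours, clip to $[1/B,B]$, and invert. By \eqref{eq:sup}, these squared residuals are uniformly close to the $U_i^2$, so the weights are consistent by the universal consistency theorem of \citet{stone}.

Neither the architecture nor a bound on its weights has to be known.

\begin{corollary}[All ReLU networks at once]\label{cor:all}
For each $p$ there is a single estimator with the following property. Suppose that $X$ has a positive density on $(0,1)^p$, that $Y$ is bounded, that the instrument is boundedly complete, and that \eqref{P} is solved by a continuous piecewise affine $f_0$ with finitely many pieces. Then its error is $O_P(N^{-1/2})$ in the supremum norm, and $\sqrt N$ times its error has a centred Gaussian limit in $L^2(P_X)$.
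\end{corollary}

\begin{remark}[The regular case]
Definability and the condition on $P_X$ serve only to produce charts. Suppose instead that the model is bounded and Lipschitz, that $\theta_0$ is an interior point and the unique solution, that $f_\theta(X)$ is a.s.\ differentiable at $\theta_0$, and that \eqref{eq:jac} is invertible. Lemmas~\ref{lem:unif} and \ref{lem:local} then apply with $\phi_t=f_{\theta_0+t}$. The unpenalised minimiser of $Q$ satisfies $\sqrt N(\widehat\theta-\theta_0)\to\mathcal N(0,H^{-1}\Omega H^{-1})$ in distribution. This is the type of conclusion sought by \citet{shao}, without a nuisance rate.
\end{remark}

\subsection{Ill-posedness and the Limits of the Guarantee}\label{sec:ill}

Throughout this section,
\begin{equation}\label{eq:design}
X\sim\mathrm{Unif}(-2,2),\qquad C=X+Z,\qquad Z\sim\mathcal N(0,1)\text{ independent of }X .
\end{equation}
The Hermite polynomials satisfy $\E[\mathrm{He}_j(C)\mid X]=X^j$. Hence $Th=0$ forces $h$ to be orthogonal to all polynomials, and the instrument is complete.

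Theorem~\ref{thm:main} is not a general property of finite-dimensional models.

\begin{proposition}[Smoothness is not enough]\label{prop:smooth}
Let $\epsilon_N>0$ tend to zero. There is a model $\{f_\theta:\theta\in[0,1]\}$, with uniformly bounded $\theta$-derivatives of every order, for which the following holds. For every estimator there is a distribution satisfying \eqref{eq:design}, $|Y|\le2$ and \eqref{P} with $f_0$ in the model, under which the $L^2$ error is not $O_P(\epsilon_N)$.
\end{proposition}

Nor can the theorem be made uniform. For $M\ge2$, consider
\[
\mathcal R_M=\Big\{x\mapsto\sum_{j=1}^Ma_j(x-b_j)_+:\ |a_j|\le1,\ |b_j|\le1\Big\}.
\]
For $\mathcal G\subseteq\mathcal R_M$, let $\mathfrak M_N(\mathcal G)$ be the minimax expected $L^2$ error over all distributions satisfying \eqref{eq:design}, $|Y|\le6M$ and \eqref{P} with $f_0\in\mathcal G$.

\begin{theorem}[Exact minimax rates]\label{thm:minimax}
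Let $f_*=\sum_{j\le M_0}a_j(\cdot-b_j)_+$, with distinct $b_j\in(-1,1)$, $0<|a_j|\le1$ and $1\le M_0<M$. Put $m=M-M_0$. The ill-posedness of $\mathcal R_M$ at $f_*$ is infinite, and for every sufficiently small fixed $\epsilon>0$,
\[
\mathfrak M_N\big(\{f\in\mathcal R_M:\|f-f_*\|_\infty\le\epsilon\}\big)\asymp N^{-3/(8m+4)},\qquad
\mathfrak M_N(\mathcal R_M)\asymp N^{-3/(8M-4)} .
\]
Run Algorithm~\ref{alg} with unit weights, polynomial instruments of degree less than $\lceil\log N\rceil$, and $\lambda_N=(\log N)^2/N$. It satisfies Theorem~\ref{thm:main} at every $f_0\in\mathcal R_M$, and its maximal expected error is $O(\lambda_N^{3/(8M-4)})$.
\end{theorem}

One spare unit therefore makes the local minimax rate $N^{-1/4}$, even when the first stage is known exactly. Theorem~\ref{thm:main} still applies at such a point, whereas bounds proportional to $\nu$ are vacuous there.

\section{Conclusion}

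Root-$N$ Gaussian estimation of the solution to a CMR is possible at every parameter of a definable Lipschitz model, including deep ReLU networks. It needs only a qualitative relevance condition and a consistent first stage. The guarantee is pointwise, and Theorem~\ref{thm:minimax} shows that this is unavoidable.

Our results are statistical. We give no efficient method for computing the stratification or for minimising the criterion, and we report no experiments. We also assume that the support of $X$ is known. Extending the theory to an unknown support, and to non-unique solutions of \eqref{P}, is left open.

\appendix
\section{Proofs}\label{app}

\subsection{Stratification}

For a definable family $A_t\subseteq\X$, the condition $\mu(A_t)=0$ says that $A_t$ meets each cell of $\X$ in a set of smaller dimension than that cell. By (O3), the quantifier ``for a.e.\ $x$'' therefore preserves definability. In particular, equality of $f_\theta$ and $f_{\theta'}$ is a definable equivalence relation. By (O4), there is a definable map $\pi:\Theta\to\Theta$ that selects one representative of each class.

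For definable $A\subseteq\Theta$, call $f(A)=\{f_\theta:\theta\in A\}$ a definable subset of $\F$, and set $\dim f(A)=\dim\pi(A)$. Then $\dim f(A)\le\dim A$, with equality if $\theta\mapsto f_\theta$ is injective on $A$. By compactness, $\overline{f(A)}=f(\overline{\pi(A)})$. Closure in $\F$ thus preserves definability and dimension.

\begin{lemma}[A Sard-type bound]\label{lem:sard}
Let $\vartheta:O\to\Theta$ be definable and $C^1$ on an open set $O\subseteq\R^q$, and put $\phi_t=f_{\vartheta(t)}$. Let $O^*$ be the set of $t$ such that, for a.e.\ $x$, the map $s\mapsto\phi_s(x)$ is $C^1$ near $t$. Let $O_r^*$ be the set of $t\in O^*$ at which the coordinates of $\nabla\phi_t$ span a space of dimension at most $r$. These sets are definable, $\dim(O\setminus O^*)<q$, and $\dim\phi(O_r^*)\le r$.
\end{lemma}

\begin{proof}
Definability follows from (O1) and the observation above. For each $x$, the set of $t$ near which $s\mapsto\phi_s(x)$ is not $C^1$ is null by (O2). By Fubini's theorem, $O\setminus O^*$ is null, so its dimension is less than $q$.

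Suppose that $q'=\dim\phi(O_r^*)>r$. By (O4), some definable subset of $O_r^*$ is mapped bijectively onto $\phi(O_r^*)$. It has dimension $q'$, so by (O2) there is a definable $C^1$ map $\gamma$ from a nonempty open subset of $\R^{q'}$ into $O_r^*$ such that $s\mapsto\phi_{\gamma(s)}$ is injective.

Since $q'>r$, for each $s$ there is a unit vector $u(s)$ with $(\gamma'(s)u(s))^\top\nabla\phi_{\gamma(s)}=0$ a.e. By (O4) and (O2), we may choose $u$ definable, and $C^1$ on some open ball. Let $\tau\mapsto s(\tau)$ be an integral curve of $u$ on a short compact interval. It is not constant. For every $x$, the map $\tau\mapsto\phi_{\gamma(s(\tau))}(x)$ is Lipschitz. For every $\tau$, its derivative vanishes for a.e.\ $x$. By Fubini's theorem it is constant for a.e.\ $x$, which contradicts injectivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
Let $\mathcal E_r=f(\{\theta\in W:\rk(\theta)\le r\})$. Lemma~\ref{lem:sard}, applied to the identity on the interior of $\Theta$, gives $\dim(\Theta\setminus W)<d$ and $\dim\mathcal E_r\le r$.

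\emph{Construction.} Start with $\F^d=\F$. Suppose that $\F^r$ is closed and definable, contains $\mathcal E_r$, and has dimension at most $r$. Decompose its set of representatives into cells, and parameterise those of dimension $r$ by maps $\vartheta_j:O_j\to\Theta$ as in (O2).

Each map $t\mapsto f_{\vartheta_j(t)}$ is injective. By Lemma~\ref{lem:sard}, the points of $O_j$ that lie outside $O_j^*$, or at which the rank is less than $r$, form a set of dimension less than $r$. Remove its closure from $O_j$, and put $A_j=\vartheta_j(O_j)$. Define $\F^{r-1}$ as the closure of
\[
\mathcal E_{r-1}\ \cup\ \Big(\F^r\setminus\bigcup_jf(A_j)\Big)\ \cup\ \bigcup_jf(\overline{A_j}\setminus A_j).
\]
This is a closed definable subset of $\F^r$ of dimension at most $r-1$. The induction therefore ends with $\F^{-1}=\emptyset$. Part (b) holds because $\mathcal E_r\subseteq\F^r$.

\emph{Part (a).} Let $g\in\F^r\setminus\F^{r-1}$. Then $g=f_{\vartheta_j(t_0)}$ for a unique pair $(j,t_0)$. On a small closed ball, $\phi_t=f_{\vartheta_j(t_0+t)}$ is injective and satisfies (i) and (ii) of Definition~\ref{def:chart}.

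If (iii) fails, there are $g_l\in\F^r$ outside the image of $\phi$ with $g_l\to g$. Eventually $g_l\notin\F^{r-1}$. Along a subsequence, $g_l=f_{\theta_l}$ with all $\theta_l$ in the same $A_i$ and $\theta_l\to\theta\in\overline{A_i}$. Then $f_\theta=g\notin\F^{r-1}$, so $\theta\in A_i$. Representatives are unique, so $i=j$ and $\theta=\vartheta_j(t_0)$. Since $\vartheta_j^{-1}$ is continuous, $g_l$ eventually lies in the image of $\phi$, a contradiction.

\emph{Part (c).} Let $W_r$ be the interior of $\{\theta\in W:\rk(\theta)=r\}$. The complement of $\bigcup_rW_r$ in $\Theta$ has dimension less than $d$. Fix $\theta\in W_r$. By the definition of $W$ and dominated convergence,
\[
\|f_{\theta'}-f_{\theta''}-\nabla f_\theta^\top(\theta'-\theta'')\|_2=o(|\theta'-\theta''|)\qquad\text{as }\theta',\theta''\to\theta .
\]
Choose an $r$-dimensional subspace $S$ on which $u\mapsto\nabla f_\theta^\top u$ is injective. Then $\theta'\mapsto f_{\theta'}$ is injective on a small ball about $\theta$ in $\theta+S$. The image of such a ball has dimension $r$, so it is not contained in $\F^{r-1}$. Hence the relatively closed definable set $\{\theta\in W_r:f_\theta\in\F^{r-1}\}$ has empty interior. Let $\reg$ be the union over $r$ of its complements in $W_r$.

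For $\theta\in\reg\cap W_r$, part (b) gives $\lev(f_\theta)=r$. For $\theta'$ near $\theta$ we have $f_{\theta'}\in\F^r$, so $f_{\theta'}=\phi_{t(\theta')}$ in a chart at $f_\theta$. The map $t(\cdot)$ is continuous, because $\phi$ is a continuous injection on a compact set. On $\theta+S$ it is injective near $\theta$, so by invariance of domain its image contains a neighbourhood of $0\in\R^r$. This proves the claim about neighbourhoods.

Finally, $\|\phi_t-\phi_0-\dot\phi^\top t\|_2=o(|t|)$ and linear independence give $|t(\theta')|\lesssim|\theta'-\theta|$. Taking limits of difference quotients shows that each coordinate of $\nabla f_\theta$ lies in the span of $\dot\phi$. Both spans have dimension $r$, so they coincide.
\end{proof}

\subsection{Analysis of the Criterion}

The two lemmas of this section use Assumption~\ref{as:first}, equation \eqref{P}, compactness of $\Theta$ and the displayed bounds in Assumption~\ref{as:model}. They do not use definability.

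Let $\mathcal A_k$ be generated by the training data for fold $k$, any randomness in the learner, and $(C_i)_{i\in I_k}$. Given $\mathcal A_k$, the projection $\Pi_k$ is fixed and the observations in $I_k$ are independent. Let $e_1,\dots,e_{J'}$, with $J'\le J_N$, be an $\mathcal A_k$-measurable orthonormal basis of the range of $\Pi_k$. If $\xi$ is a bounded function of one observation with $\E[\xi\mid C]=0$, then $\E\langle e_l,\xi\rangle_{(k)}^2\lesssim1/N$. Hence
\begin{equation}\label{eq:noise}
\E\|\Pi_k\xi\|_{(k)}^2\lesssim J_N/N,\qquad\text{and in particular}\qquad \E Q(f_0)\lesssim J_N/N .
\end{equation}
Next, let $v$ lie in the closed linear span of $T\F$, and let $\widehat v$ be its $L^2(P_C)$ projection onto $\widehat V_k$. Then $\|v-\widehat v\|_2=o_P(1)$ by Assumption~\ref{as:first}. Markov's inequality, conditional on the training data, gives
\begin{equation}\label{eq:approx}
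\|v-\Pi_kv\|_{(k)}\le\|v-\widehat v\|_{(k)}=o_P(1).
\end{equation}
In the same way, $n^{-1}\sum_{i\in I_k}(\widehat w_k-w)^2(C_i)=o_P(1)$.

\begin{lemma}[Uniform convergence]\label{lem:unif}
We have $\sup_{f\in\F}\big|Q(f)-\E[w(s_0-Tf)^2]\big|\to0$ in probability.
\end{lemma}

\begin{proof}
For fixed $f$, write $Y-f(X)=v(C)+\xi$ with $v=s_0-Tf$. Convergence at $f$ follows from \eqref{eq:noise}, \eqref{eq:approx} and the law of large numbers. The functions $\theta\mapsto Q(f_\theta)$ are Lipschitz with a deterministic constant and $\Theta$ is compact, so the convergence is uniform.
\end{proof}

\begin{lemma}[Local expansion]\label{lem:local}
Let $t\mapsto\phi_t\in\F$ satisfy $\phi_0=f_0$ and (i)--(ii) of Definition~\ref{def:chart}, and let $H$ be invertible. Suppose that $\widehat t=o_P(1)$ and that, for some fixed $\delta_0>0$, with probability tending to one,
\[
Q(\phi_{\widehat t})\le\inf_{|t|\le\delta_0}Q(\phi_t)+N^{-2}.
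\]
Then $\sqrt N\,\widehat t=H^{-1}Z_N+o_P(1)$, where $Z_N=N^{-1/2}\sum_iw(C_i)D(C_i)U_i$.
\end{lemma}

\begin{proof}
Choose $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$ and $P(|\widehat t|\le\delta_N)\to1$. All estimates below are uniform over $|t|\le\delta_N$. Put
\[
h_t=\phi_t-f_0,\qquad \xi_t=h_t(X)-Th_t(C),\qquad \rho_t=Th_t-D^\top t,\qquad \kappa(t)=|t|+N^{-1/2}.
\]
Then $Y-\phi_t(X)=U-D^\top t-\rho_t-\xi_t$. Fix a fold and omit its index.

\emph{Step 1: the linear part.} The coordinates of $D$ are bounded and are $L^2$ limits of difference quotients of $T\phi_t$. So \eqref{eq:approx} applies to them, and
\[
\|\Pi D^\top t\|^2=t^\top Ht+o_P(|t|^2).
\]
Each vector $\widehat w\,\Pi D_j-wD_j$ is $\mathcal A_k$-measurable and has empirical mean square $o_P(1)$. The conditional Chebyshev inequality gives
\[
\langle\Pi D_j,U\rangle=\frac1n\sum_{i\in I_k}w(C_i)D_j(C_i)U_i+o_P(N^{-1/2}).
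\]

\emph{Step 2: the endogenous noise.} Given $\mathcal A_k$, the process $t\mapsto\langle e_l,\xi_t\rangle$ is centred and vanishes at zero. By Hoeffding's inequality, its increments are sub-Gaussian with scale $\lesssim|t-t'|/\sqrt N$. Dudley's inequality \citep[Section 8.1]{vershynin} yields $\E\sup_{|t|\le\delta}\langle e_l,\xi_t\rangle^2\lesssim\delta^2/N$. Divide by $\delta^2$, and sum over $l$ and over the $O(\log N)$ radii $\delta=2^jN^{-1/2}$. This gives
\[
\|\Pi\xi_t\|=\kappa(t)\,O_P\big(\sqrt{J_N\log N/N}\big).
\]
By \eqref{eq:noise} and $J_N^2\log N/N\to0$,
\[
|\langle\Pi\xi_t,\Pi U\rangle|=\kappa(t)\,O_P\big(J_N\sqrt{\log N}/N\big)=o_P(\kappa(t)^2).
\]

\emph{Step 3: the nonlinear remainder.} The functions
\[
\eta_N(x)=\sup_{0<|t|\le\delta_N}|h_t(x)-\dot\phi(x)^\top t|/|t|
\]
are uniformly bounded and tend to zero a.e. Hence the fold norm $\varepsilon_N=\|T\eta_N\|$ is bounded, $\mathcal A_k$-measurable and $o_P(1)$. Moreover,
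\[
\|\Pi\rho_t\|\le\|\rho_t\|\le\varepsilon_N|t| .
\]
Given $\mathcal A_k$, the process $t\mapsto\sqrt N\langle\Pi\rho_t,U\rangle$ is centred and sub-Gaussian for a constant multiple of the pseudometric $\|\rho_t-\rho_{t'}\|\lesssim|t-t'|$. On $\{|t|\le\min(\delta,\delta_N)\}$, this pseudometric has radius at most $\varepsilon_N\delta$. Dudley's inequality gives
\[
\E\sup_{|t|\le\min(\delta,\delta_N)}|\langle\Pi\rho_t,U\rangle|\lesssim\frac{\delta\,\beta_N}{\sqrt N},\qquad
\beta_N=\E\int_0^{\varepsilon_N}\sqrt{\log(2+1/u)}\,du\to0 .
\]
Summing over the shells with outer radii $2^jN^{-1/2}$, we obtain
\[
\E\sup_{|t|\le\delta_N}\frac{|\langle\Pi\rho_t,U\rangle|}{\kappa(t)^2}\lesssim\beta_N\sum_{j\ge0}2^{-j}\to0 .
\]

\emph{Step 4: minimisation.} Expand the square in \eqref{eq:Q}, bound the remaining cross terms by Cauchy--Schwarz, and average over the folds. With $u=\sqrt Nt$,
\[
N\{Q(\phi_t)-Q(f_0)\}=u^\top Hu-2u^\top Z_N+o_P(1+|u|^2).
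\]
Since $Z_N=O_P(1)$, comparison with $t=0$ shows that $\widehat u=\sqrt N\,\widehat t=O_P(1)$. Comparison with $u^*=H^{-1}Z_N$ then gives $(\widehat u-u^*)^\top H(\widehat u-u^*)=o_P(1)$.
\end{proof}

\subsection{Convergence and Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u\ne0$, the function $\dot\phi^\top u$ is bounded, nonzero, and the $L^2$ limit of $(\phi_{\tau u}-f_0)/\tau$ as $\tau\downarrow0$. Assumption~\ref{as:rel} gives $D^\top u\ne0$, so $H$ is invertible.

By \eqref{eq:noise},
\begin{equation}\label{eq:basic}
Q(\widehat f)+\lambda_N\lev(\widehat f)\le Q(f_0)+\lambda_Nr=\lambda_N\{r+o_P(1)\}.
\end{equation}
Hence $P(\lev(\widehat f)\le r)\to1$ and $Q(\widehat f)=o_P(1)$. The continuous function $f\mapsto\E[w(s_0-Tf)^2]$ vanishes on the compact set $\F$ only at $f_0$. Lemma~\ref{lem:unif} therefore gives $\|\widehat f-f_0\|_\infty=o_P(1)$. The closed set $\F^{r-1}$ does not contain $f_0$, so $P(\lev(\widehat f)=r)\to1$.

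By property (iii) of the chart, with probability tending to one we have $\widehat f=\phi_{\widehat t}$, and $\widehat t=o_P(1)$. This settles the case $r=0$. In general, $\lev(\phi_t)\le r$ for all $t$, so $\widehat t$ minimises $Q(\phi_t)$ on the event $\lev(\widehat f)=r$. Lemma~\ref{lem:local} and $\|\phi_t-f_0-\dot\phi^\top t\|_2=o(|t|)$ give \eqref{eq:main}. The central limit theorem gives the limit law. Finally, $\|\phi_{\widehat t}-f_0\|_\infty\lesssim|\widehat t|$, so \eqref{eq:sup} follows from the portmanteau theorem and the Gaussian tail of $|G|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(a) Here $\Omega=H$, so the stated quadratic form converges to $G^\top HG\sim\chi^2_r$. With $h_t=\phi_t-f_0$, define for small $t$
\[
dP_t=\{1+\gamma_t(C)U\}\,dP,\qquad \gamma_t=\frac{Th_t}{\E[U(U-h_t(X))\mid C]} .
\]
The denominator is $\sigma^2+O(|t|)$ uniformly, and $\sigma^2\ge1/B$. So $P_t$ is a probability measure with the same law of $C$, and
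\[
\E_{P_t}[Y-\phi_t(X)\mid C]=-Th_t+\gamma_t\,\E[U(U-h_t(X))\mid C]=0 .
\]
We have $\|\gamma_tU\|_\infty=O(|t|)$ and $\gamma_tU=t^\top DU/\sigma^2+o(|t|)$ in $L^2(P)$. The family is therefore differentiable in quadratic mean, with score $DU/\sigma^2$ and Fisher information $H$. The derivative of $\ell(\phi_t)$ at zero is $\ell(\dot\phi)$. By \eqref{eq:main}, the influence function of $\ell(\widehat f)$ is this derivative times the inverse information times the score. Such an expansion characterises best regular estimators \citep[Lemma 8.14]{vdv}.

(b) Inequality \eqref{eq:basic} holds for $\widetilde f$, with $\rk(\widetilde\theta)$ in place of the level and an additional $N^{-2}=o(\lambda_N)$. As before, $\widetilde f$ is consistent. By Theorem~\ref{thm:strat}(b), with probability tending to one,
\[
r\le\lev(\widetilde f)\le\rk(\widetilde\theta)\le r .
\]
Thus $\widetilde f=\phi_{\widetilde t}$ with $\widetilde t=o_P(1)$. By Theorem~\ref{thm:strat}(c), every $\phi_t$ with $t$ in some fixed ball equals $f_\theta$ for a $\theta\in W$ of rank $r$. So Lemma~\ref{lem:local} applies to $\widetilde t$, and \eqref{eq:main} and \eqref{eq:sup} follow.

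Write $\nabla f_{\theta_0}=A^\top\dot\phi$, where $A$ is an $r\times d$ matrix of rank $r$. Then $\mathcal I=A^\top HA$. The matrix $H^{1/2}A\,\mathcal I^+A^\top H^{1/2}$ is the orthogonal projection onto the column space of $H^{1/2}A$, which is $\R^r$. Hence $A\,\mathcal I^+A^\top=H^{-1}$, which gives both formulas.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Enumerate as $\mathcal G_1,\mathcal G_2,\dots$ the ReLU classes given by an architecture and an integer bound on the weights. Every continuous piecewise affine function belongs to one of them \citep{arora}. Use dyadic instruments with $J_N=\lceil N^{1/3}\rceil$, unit weights and $\lambda_N=N^{-1/2}$. Select the first $j\le N$ with $\min_{\mathcal G_j}Q\le\lambda_N$, or $j=1$ if there is none, and run Algorithm~\ref{alg} on that class.

Let $j_0$ be the first index with $f_0\in\mathcal G_{j_0}$. By \eqref{eq:noise}, this class passes the test with probability tending to one. Dyadic instruments satisfy \eqref{eq:approx} for every $v\in L^2(P_C)$, so Lemma~\ref{lem:unif} also holds for each $\mathcal G_j$ with $j<j_0$. By completeness and compactness, $\min_{\mathcal G_j}Q$ has a positive limit for these $j$. Hence $j_0$ is selected with probability tending to one, and Theorem~\ref{thm:main} applies.
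\end{proof}

\subsection{Lower Bounds and Minimax Rates}

We use one two-point bound. Let $B\ge2$ and $|f|\le B/2$. Under $P_f$, let $(X,C)$ follow \eqref{eq:design}, and let $Y\in\{-B,B\}$ have conditional mean $Tf(C)$ given $(X,C)$. Then $f$ solves \eqref{P}. For two such functions,
\[
\mathrm{KL}(P_f,P_{f'})\le\E\frac{(Tf-Tf')^2}{B^2-(Tf')^2}\le\tfrac13\|T(f-f')\|_2^2 .
\]
If $\|T(f-f')\|_2\le N^{-1/2}$, Pinsker's inequality bounds the total variation distance between the $N$-fold products by $1/2$. Every estimator $\check f$ then satisfies
\begin{equation}\label{eq:two}
\frac12\sum_{g\in\{f,f'\}}P_g^N\Big(\|\check f-g\|_2\ge\tfrac12\|f-f'\|_2\Big)\ge\frac14 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Choose increasing integers $N_j$ with $j\epsilon_{N_j}\le2^{-j^2-1}$. The functions $\sqrt2\cos(\pi lx)$, $l\ge1$, are orthonormal in $L^2(P_X)$. Their images under $T$ tend to zero in $L^2$, by the Riemann--Lebesgue lemma and dominated convergence. Select distinct members $\varphi_j$ with $\|T\varphi_j\|_2\le N_j^{-1/2}$.

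Let $\chi:\R\to[0,1]$ be smooth and $5$-periodic, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. Define
\[
f_\theta=\sum_{j\ge1}2^{-j^2}\chi(5^j\theta)\,\varphi_j .
\]
Then $|f_\theta|\le1$, and each $\theta$-derivative is uniformly bounded. For $\omega\in\{0,1\}^{\mathbb N}$ and $\theta=\sum_j2\omega_j5^{-j}$, the function $f_\theta$ equals $g_\omega=\sum_j2^{-j^2}\omega_j\varphi_j$.

Give $\omega$ independent fair coordinates, and apply \eqref{eq:two} to the pairs that differ only in $\omega_j$. For every $j$,
\[
\int P_{g_\omega}^{N_j}\big(\|\check f-g_\omega\|_2\ge j\epsilon_{N_j}\big)\,d\omega\ge\frac14 .
\]
If the error were $O_P(\epsilon_N)$ for every $\omega$, the integrand would tend to zero pointwise. This contradicts dominated convergence.
\end{proof}

\begin{lemma}[Moment comparison]\label{lem:mom}
Let $h=\sum_{i=1}^lc_i(\cdot-b_i)_+$ with $l\le2M$, $\sum_i|c_i|\le2M$ and distinct $b_i\in[-1,1]$. Let $q\ge3$ and $\Delta>0$, and suppose that at most $q$ of the $b_i$ lie within $\Delta$ of any point. Put $\delta=\max_{0\le j<2M}|\E[X^jh(X)]|$. Then
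\[
\|h\|_2\lesssim\delta^{3/(2q-2)},
\]
with a constant depending only on $M$, $q$ and $\Delta$.
\end{lemma}

\begin{proof}
For $b\in[-1,1]$ we have $\E[X^j(X-b)_+]=(2-b)^2p_j(b)$, where $p_j$ is a polynomial of degree exactly $j$. Let $\varpi$ be the signed measure with mass $c_i(2-b_i)^2$ at $b_i$. Its moments of order less than $2M$ are therefore $O(\delta)$. With $\Lambda(z)=\prod_i(z-b_i)$,
\[
S(z):=\int\frac{d\varpi(b)}{z-b}=\frac1{\Lambda(z)}\int\frac{\Lambda(z)-\Lambda(b)}{z-b}\,d\varpi(b).
\]
The last integral is a polynomial in $z$ of degree less than $l$, with coefficients $O(\delta)$.

Let $\varrho(x)=\min_i|x-b_i|$, which is at most $3$ on $(-2,2)$. Fix $x\in(-2,3/2]$ with $\varrho=\varrho(x)>0$. On the line $z=x+\mathrm iy$, every factor of $\Lambda$ has modulus at least $\max(\varrho,|y|)$, and all but at most $q$ have modulus at least $\Delta$. Hence
\[
|S(z)|\lesssim\delta(\varrho+|y|)^{-q}\quad\text{for }|y|\le1,\qquad |S(z)|\lesssim\delta/|y|\quad\text{for }|y|\ge1 .
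\]
Closing the contour to the left and summing the residues at the knots $b_i<x$ gives
\[
h(x)=\frac1{2\pi\mathrm i}\int_{x-\mathrm i\infty}^{x+\mathrm i\infty}\frac{x-z}{(2-z)^2}\,S(z)\,dz .
\]
This is justified because the integrand is $O(|z|^{-2})$. Consequently,
\begin{equation}\label{eq:pt}
|h(x)|\lesssim\delta\int_0^1\frac{y\,dy}{(\varrho+y)^q}+\delta\lesssim\delta\,\varrho(x)^{2-q}.
\end{equation}
The function $h$ is affine on $[1,2)$ and is $O(\delta)$ at $5/4$ and $3/2$. So \eqref{eq:pt} extends to all of $(-2,2)$.

Put $\eta=\delta^{1/(q-1)}$. If $\delta=0$ then $h=0$, and if $\eta\ge1$ the claim is trivial, so assume $0<\eta<1$. Where $\varrho\ge\eta$, \eqref{eq:pt} gives $|h|\lesssim\eta$. The set $\{\varrho<\eta\}$ has length at most $4M\eta$, and $h$ is $2M$-Lipschitz, so $|h|\lesssim\eta$ there too. Therefore
\[
\|h\|_2^2\lesssim\eta^3+\delta^2\int_\eta^\infty u^{4-2q}\,du\lesssim\eta^3 .\qedhere
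\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $q=2m+2$, with $m=M-1$ for the global statement.

\emph{Lower bounds.} The second derivative of $b\mapsto T(\cdot-b)_+(c)$ is the conditional density
\[
p(b\mid c)=e^{cb-b^2/2}\Big/\int_{-2}^2e^{cx-x^2/2}\,dx .
\]
The denominator is at least $4e^{-2}$. So each $b$-derivative is bounded on $[-1,1]$ by a polynomial in $|c|$ times $e^{|c|}$, which is square integrable under $P_C$. For $j\ge2$, let $\Delta_\eta^j$ be the $j$th finite difference of $b\mapsto(\cdot-b)_+$ with step $\eta$ and knots in $[-1,1]$. It is $\eta$ times a fixed nonzero compactly supported function, translated and dilated by $\eta$. Hence
\begin{equation}\label{eq:diff}
\|\Delta^j_\eta\|_2\asymp\eta^{3/2},\qquad \|T\Delta^j_\eta\|_2\lesssim\eta^j .
\end{equation}
Splitting the first unit of $f_*$ into two equal halves with knots $b_1\pm\eta$ changes $f_*$ by a multiple of $\Delta_\eta^2$. By \eqref{eq:diff}, the ill-posedness at $f_*$ is infinite.

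Next, define $f$ by replacing that unit with
\[
a_12^{2-q}\sum_{0\le j\le q-1,\ j\text{ even}}\binom{q-1}j(\cdot-b_1-j\eta)_+ ,
\]
and define $f'$ in the same way with odd $j$. Each sum has $m+1$ units, whose coefficients have the same sign and add up to $a_1$. For small $\eta$, both functions lie in $\mathcal R_M$ and are within $O(\eta)$ of $f_*$. Their difference is a fixed multiple of $\Delta_\eta^{q-1}$. Take $\eta$ to be a small multiple of $N^{-1/(2q-2)}$. Then \eqref{eq:two} and \eqref{eq:diff} give a lower bound of order $\eta^{3/2}\asymp N^{-3/(8m+4)}$. The choice $M_0=1$ gives the global lower bound.

\emph{Upper bounds.} Lemma~\ref{lem:mom} applies to every difference of two functions in the class. Globally this is immediate, since $q=2M$. Locally, take $\Delta<1$ smaller than a quarter of every gap between the knots of $f_*$. For small $\epsilon$, each $f$ in the class has a knot within $\Delta$ of each knot of $f_*$, because otherwise it would be affine on that interval. Any point is within $2\Delta$ of at most one knot of $f_*$. So at most $M-(M_0-1)=m+1$ knots of $f$ lie within $\Delta$ of it.

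Let $\check f$ minimise, over the class,
\[
\max_{0\le j<2M}\Big|\frac1N\sum_i\mathrm{He}_j(C_i)\{Y_i-f(X_i)\}\Big| .
\]
The $j$th average has expectation $\E[X^j(f_0-f)(X)]$. The summands are Lipschitz in the parameters, with a square-integrable envelope and Lipschitz constant. Their expected maximal deviation is therefore $O(N^{-1/2})$, uniformly over the distributions considered \citep[Example 19.7 and Corollary 19.35]{vdv}. Thus the quantity $\delta$ of Lemma~\ref{lem:mom} for $h=\check f-f_0$ satisfies $\E\delta\lesssim N^{-1/2}$. That lemma and Jensen's inequality give $\E\|\check f-f_0\|_2\lesssim N^{-3/(8m+4)}$.

\emph{The stratified estimator.} Polynomials are dense in $L^2(P_C)$ because $C$ has Gaussian tails, so Assumption~\ref{as:first} holds and Theorem~\ref{thm:main} applies. By \eqref{eq:noise}, $\E Q(\widehat f)\le\E Q(f_0)+2M\lambda_N\lesssim\lambda_N$ uniformly. For large $N$, each $\mathrm{He}_j$ with $j<2M$ is an instrument, so
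\[
|\langle\mathrm{He}_j,Y-\widehat f(X)\rangle_{(k)}|\le\|\mathrm{He}_j\|_{(k)}\sqrt{KQ(\widehat f)} .
\]
Cauchy--Schwarz and the same deviation bound give $\E\delta\lesssim\lambda_N^{1/2}$ for $h=\widehat f-f_0$. Lemma~\ref{lem:mom} with $q=2M$ and Jensen's inequality complete the proof.
\end{proof}

\end{document}
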